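\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bU}{\mathbf U}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\hA}{\widehat{\bA}}
\newcommand{\hmu}{\widehat{\bmu}}
\newcommand{\hth}{\widehat{\bth}}
\newcommand{\hatm}{\widehat{\mathbf m}}
\newcommand{\hw}{\widehat w}

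\title{A Short Proof of the Guarantees for Conformal Prediction\\
under Target Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are recorded in a source population but not in the target
population, conformal prediction needs an estimate of the likelihood ratio
between the two. Under target shift, Yi, Tang and Wang estimate this ratio by
constrained, ridge-penalized moment matching over B-splines. They establish a
convergence rate for the estimator and bound the resulting loss of coverage.
We give a three-step proof of their rate theorem at full strength. It uses one
deterministic spline, the variance formula for a sample mean, and one
directional derivative of the criterion. Only two textbook spline inequalities
and the continuity of Sobolev functions are quoted. The same argument gives a
finite-sample bound and dispenses with several of the original conditions.
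We also include a brief proof of the coverage bound, which leads to an explicit
rate for marginal coverage.
\end{abstract}

\section{Introduction}\label{sec:intro}

In clinical and survey work, predictions are often wanted for a population $Q$
in which outcomes are rarely measured, while labeled data come from another
population $P$. Target shift links the two by letting the law of the outcome $Y$
change and holding fixed the law of the covariates $\bX$ given $Y$. Weighted
conformal prediction \citep{tibs,podk} then gives valid prediction sets, provided
that the outcome likelihood ratio $w_0$ is known. For continuous outcomes,
\citet{ytw} proposed Conformal Prediction Under Target Shift (CPUTS), which
estimates $w_0$ in a B-spline space. Their Theorem~1 reduces coverage to the
accuracy of the estimated weight. Their Theorem~2, which carries the technical
content, gives the rate of convergence of that weight.

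Two features make the rate theorem delicate. First, the problem is ill posed.
With $J$ splines, errors in the matched moments are magnified by a factor
$J^\nu$, and the approximation error must escape this magnification. Second, the
estimator is constrained to be nonnegative and to have empirical mean one. It
therefore has no closed form, and its feasible set is random.

Moment matching has been analyzed for discrete outcomes by \citet{lipton} and
\citet{aziz}, and was used for continuous outcomes by \citet{zhang} and
\citet{nguyen}. \citet{kim} studied Tikhonov regularization, and \citet{liuguo}
obtained rates for spectral methods in a reproducing kernel Hilbert space.
\citet{lwh} treated an unconstrained sieve estimator whose moment matrix has
singular values bounded away from zero. These results do not cover the CPUTS
weight. The nearest general theory is that of sieve instrumental-variable
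regression \citep{bck,cc}, where the bias is controlled by a stability condition.
The analysis of \citet{cc} works with the closed form of an unconstrained
estimator and with inequalities for random matrices.

Our proof rests on three economies. First, the ordinary least-squares projection
$w_*$ of $w_0$ is the only approximant that we construct. Orthogonality gives it
mean one and a small moment error, and one local inequality shows that its
coefficients are nonnegative and bounded. It needs no correction, and no theory
of sup-norm approximation is required. Second, because $w_*$ is bounded, all
sampling errors are controlled by a single integral, without concentration
inequalities or perturbation of inverses. Third, we compare $w_*$ with $t\hw$,
where $\hw$ is the estimator and $t$ is the sample mean of $w_*$. One directional
derivative then handles both constraints and the ridge penalty together, and
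leaves a residual that contains no random denominator.

The individual tools are classical. The orthogonality argument is the duality
device of \citet{aubin} and \citet{nitsche}; see \citet{natterer} for projection
methods in ill-posed problems. Bounding the solution of a quadratic program
through its first-order condition is standard \citep{daniel}. Our proof of the
coverage bound combines the symmetry argument of \citet{harrison} with the change
of test distribution in \citet{leicandes}; see also \citet{bt}. It is included
for completeness, and we claim no new idea there. The assumptions, the three-term
error bound and the use of an approximant with nonnegative coefficients are due
to \citet{ytw}. Their proofs appear in a separate supplement that was not
available to us, so we cannot offer a line-by-line comparison, and individual
steps may coincide with theirs.

Section~\ref{sec:meth} recalls the procedure, Section~\ref{sec:theory} states the
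results, and Section~\ref{sec:conc} records which conditions the argument does
not need. Complete proofs follow in the Supplementary Materials at the end of
this article.

\section{The CPUTS Method}\label{sec:meth}

\subsection{Setup and Prediction Sets}

Let $P$ and $Q$ be laws of $(\bX,Y)\in\R^p\times\R$ with a common conditional law
of $\bX$ given $Y$. Training data $\mathcal D_t$ determine a score $R(\bx,y)$ and
a weight $\hw(y)$. The score is arbitrary, so the unlabeled and partially labeled
scenarios of \citet{ytw} are both included. The calibration points
$(\bX_i,Y_i)\sim P$, $i=1,\ldots,n_c$, the test point $(\bX_0,Y_0)\sim Q$ and
$\mathcal D_t$ are mutually independent. The prediction set is
$\widehat C(\bX_0;\alpha)=\{y:\pi(y)>\alpha\}$, where
\[
\pi(y)=\frac{\hw(y)+\sum_{i=1}^{n_c}\hw(Y_i)\,
\ind\{R(\bX_i,Y_i)\ge R(\bX_0,y)\}}{\hw(y)+\sum_{i=1}^{n_c}\hw(Y_i)},
\]
and $\pi(y)=1$ when the denominator vanishes. The symbols $\E_P$ and $\E_Q$
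denote integration over $(\bX,Y)$ with $\mathcal D_t$ held fixed.

\subsection{Weight Estimation}

Let $\bB=(B_1,\ldots,B_J)^\top$ be B-splines on an interval $I=[a,b]$, set to
zero outside $I$, and let $\mathcal W_J$ be their span. Let
$\bpsi=(\psi_1,\ldots,\psi_K)^\top$ be Gaussian radial basis functions on $\R^p$,
with Gram matrix $\bU=\int\bpsi\bpsi^\top d\bx$. The dimensions $J,K$ and the
penalties $\delta,\rho\ge0$ depend on the sample size, which we suppress in the
notation. Define
\[
\bphi=(\bU+\delta\mathbf I_K)^{-1/2}\bpsi,\qquad
\bA=\E_P\{\bphi(\bX)\bB(Y)^\top\},\qquad
\bmu=\E_Q\,\bphi(\bX).
\]
A fixed proportion of $n_P$ source observations is used for training. Let $\hA$
and $\hatm$ be the averages of $\bphi(\bX)\bB(Y)^\top$ and $\bB(Y)$ over these
observations, and let $\hmu$ be the average of $\bphi(\bX)$ over $n_Q$ target
covariates. Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius
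norm of a matrix, and $\|\cdot\|$ for the norm of $L^2(I)$. The estimator is
$\hw=\hth^\top\bB$, where $\hth$ minimizes
\begin{equation}\label{eq:est}
F(\bth)=|\hA\bth-\hmu|^2+\rho|\bth|^2
\quad\text{subject to}\quad
\bth^\top\bB\ge0,\quad \hatm^\top\bth=1 .
\end{equation}
Expanding the square gives criterion (5) of \citet{ytw} plus the constant
$|\hmu|^2$. The results below do not depend on how $\hw$ is defined when
\eqref{eq:est} lacks a unique solution.

\section{Theoretical Properties}\label{sec:theory}

We begin with coverage and then turn to the weight estimator. The assumptions
are those of \citet{ytw}, with the same numbering.

\begin{assumption}\label{as:ac}
The outcome laws satisfy $Q_Y\ll P_Y$.
\end{assumption}

This condition, in force throughout, defines $w_0=dQ_Y/dP_Y$. Target shift then
gives
\begin{equation}\label{eq:shift}
\E_Q f(\bX,Y)=\E_P\{w_0(Y)f(\bX,Y)\}
\end{equation}
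for every nonnegative or $Q$-integrable $f$.

\begin{theorem}\label{th:cover}
Let Assumption~\ref{as:ac} hold and let $\alpha\in(0,1)$. Suppose that, almost
surely, $\hw\ge0$ $P_Y$-almost everywhere and $0<\E_P\hw<\infty$. Then, almost
surely,
\begin{equation}\label{eq:cover}
\PP\{Y_0\in\widehat C(\bX_0;\alpha)\mid\mathcal D_t\}
\ge1-\alpha-\frac12\,\E_P\Big|\frac{\hw}{\E_P\hw}-w_0\Big|.
\end{equation}
More generally, for any $\lambda>0$ determined by $\mathcal D_t$,
\begin{equation}\label{eq:scale}
\PP\{Y_0\notin\widehat C(\bX_0;\alpha)\mid\mathcal D_t\}
\le\alpha\,\E_P(\lambda\hw)+\E_P(w_0-\lambda\hw)_+ .
\end{equation}
\end{theorem}

Inequality \eqref{eq:cover} is Theorem~1 of \citet{ytw}. The form
\eqref{eq:scale} lets us insert a bound on $\hw-w_0$ without renormalizing $\hw$.
Both are proved in Section~\ref{sec:pf1}. Such a bound requires the following
conditions.

\begin{assumption}[Spline approximation]\label{as:spline}
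The interval $I$ is fixed and bounded, $Q_Y(I)=1$, and $w_0\in W^{r,2}(I)$ for
some $r>1/2$. The $B_j$ are standard normalized B-splines of fixed degree
$d\ge\lceil r\rceil$, so they are nonnegative and sum to one on $I$. Ratios of
lengths of nonzero knot spans are bounded uniformly in the sample size.
\end{assumption}

\begin{assumption}[Smoothing]\label{as:smooth}
The operator $(\mathcal Rz)(y)=\E_P\{z(\bX)\mid Y=y\}$ is bounded from
$L^2(\R^p)$ to $W^{\nu,2}(I)$, where $\nu\le d+1$ is as in
Assumption~\ref{as:ident}.
\end{assumption}

\begin{assumption}[Identification]\label{as:ident}
The matrix $\bU$ is positive definite and $\delta,\rho\to0$. For fixed
$c_\kappa>0$ and $\nu>1/2$,
\[
|\bA\bv|\ge c_\kappa J^{-\nu}\|\bv^\top\bB\|\qquad(\bv\in\R^J).
\]
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
As $n=\min(n_P,n_Q)\to\infty$, we have $J\to\infty$, $J^{2\nu+1}K/n\to0$ and
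$\rho J^{2\nu+1}\to0$.
\end{assumption}

\begin{assumption}[Bounded densities]\label{as:dens}
For positive finite constants, the source densities satisfy
$\underline c_Y\le p_Y\le\overline c_Y$ on $I$ and $p(\bx,y)\le c_{XY}$ almost
everywhere on $\R^p\times I$.
\end{assumption}

With $\mathbf G_J=\int_I\bB\bB^\top dy$ we have
$\|\bv^\top\bB\|=|\mathbf G_J^{1/2}\bv|$. The inequality in
Assumption~\ref{as:ident} is therefore exactly the original condition
$\sigma_{\min}(\bA\mathbf G_J^{-1/2})\ge c_\kappa J^{-\nu}$.

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:spline}--\ref{as:dens} hold, with $w_0\ge c_0>0$ on $I$.
Suppose that each of the two samples is i.i.d.\ and that the bases and penalties
are nonrandom. Then
\begin{equation}\label{eq:rate}
\|\hw-w_0\|^2=O_p(\varepsilon_n^2),\qquad
\varepsilon_n^2=J^{-2r}+\frac{J^{2\nu}K}{n}+\rho^2J^{4\nu+2}.
\end{equation}
More precisely, there are constants $C$ and $J_0$ with the following property.
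Whenever $J\ge J_0$, problem \eqref{eq:est} has a unique solution on an event
$\mathcal E$, determined by the training data, such that
\begin{equation}\label{eq:finite}
\PP(\mathcal E^c)\le C\,\frac{J^{2\nu+1}K}{n},\qquad
\E\big(\|\hw-w_0\|^2\,\ind_{\mathcal E}\big)\le C\varepsilon_n^2 .
\end{equation}
\end{theorem}

Statement \eqref{eq:rate} is Theorem~2 of \citet{ytw}. It follows from
\eqref{eq:finite} by Markov's inequality and Assumption~\ref{as:growth}. The
proof of \eqref{eq:finite}, in Section~\ref{sec:pf2}, has one step for each term
of $\varepsilon_n^2$: approximation, sampling and regularization. Combining the
two theorems quantifies the marginal coverage.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{th:rate}, for $J\ge J_0$ and every
calibration size,
\[
\PP\{Y_0\in\widehat C(\bX_0;\alpha)\}
\ge1-\alpha-C\big(\varepsilon_n+J^{2\nu+1}K/n\big).
\]
\end{corollary}

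For instance, let $K\asymp J\asymp n^{1/(2r+2\nu+1)}$ and
$\rho=O(J^{-r-2\nu-1})$. The two error terms then have orders $J^{-r}$ and
$J^{1-2r}$, so for $r\ge1$ the shortfall in coverage is
$O(n^{-r/(2r+2\nu+1)})$.

\section{Conclusion}\label{sec:conc}

The rate for the CPUTS weight follows from a projection, a variance calculation
and a first-order condition. The argument does not use the Gaussian form of the
square-integrable functions $\psi_k$, independence between the two training
samples, or the limit $\delta\to0$, and it works for any $0<\nu\le d+1$. The
conditions on the decay of $\rho$ serve only to make $\varepsilon_n$ vanish.
Since the projection has nonnegative coefficients, the proof also applies
unchanged when the constraint $\bth^\top\bB\ge0$ is replaced by $\bth\ge0$, as in
the simulations of \citet{ytw}. Like the original theorem, it does not cover
radial basis functions whose centers or bandwidths are chosen from the same
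training data.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem~\ref{th:cover}}\label{sec:pf1}

Fix $\mathcal D_t$. In this proof, $\E$ treats all the points $(\bX_i,Y_i)$,
$i=0,\ldots,n_c$, as i.i.d.\ from $P$, and sums run over $0,\ldots,n_c$. Put
$W_i=\lambda\hw(Y_i)$, $R_i=R(\bX_i,Y_i)$ and
\[
\chi_i=\ind\Big\{\sum_jW_j\,\ind(R_j\ge R_i)\le\alpha\sum_jW_j\Big\}.
\]
Then $\sum_iW_i\chi_i\le\alpha\sum_iW_i$. This is trivial if every $\chi_i$ is
zero. Otherwise, let $k$ have the smallest score among the indices with
$\chi_i=1$, and note that
$\sum_iW_i\chi_i\le\sum_iW_i\,\ind(R_i\ge R_k)\le\alpha\sum_iW_i$.
Taking expectations and using symmetry gives $\E(W_0\chi_0)\le\alpha\,\E W_0$.

Noncoverage implies $\chi_0=1$. By \eqref{eq:shift}, its probability for a test
point from $Q$ is at most
\[
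\E\{w_0(Y_0)\chi_0\}\le\E(W_0\chi_0)+\E\{w_0(Y_0)-W_0\}_+ ,
\]
which proves \eqref{eq:scale}. For $\lambda=1/\E_P\hw$, the function
$w_0-\lambda\hw$ has mean zero under $P$, so
$\E_P(w_0-\lambda\hw)_+=\frac12\E_P|w_0-\lambda\hw|$. This gives
\eqref{eq:cover}. \qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{sec:pf2}

Constants may depend on $P$, $w_0$, the training proportion and the fixed
quantities in the assumptions, but not on $n,J,K,\delta$ or $\rho$. By
Assumption~\ref{as:spline}, the support $I_j\subset I$ of $B_j$ has length of
order $1/J$. We quote two standard spline inequalities:
\begin{align}
\inf_{g\in\mathcal W_J}\|f-g\|&\le CJ^{-s}\|f\|_{W^{s,2}(I)}
&&\text{for fixed }0<s\le d+1,\label{eq:jackson}\\
|v_j|&\le CJ^{1/2}\|\bv^\top\bB\|_{L^2(I_j)}
&&\text{for }\bv\in\R^J,\ 1\le j\le J.\label{eq:local}
\end{align}
The first is Jackson's inequality and the second is the local stability of the
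B-spline basis; see \citet[Chapters 6 and 4]{schumaker} or
\citet[Chapters 7 and 5]{dl}. Almost every point lies in at most $d+1$ of the
$I_j$, so squaring and summing \eqref{eq:local} gives
\begin{equation}\label{eq:global}
|\bv|\le C_1J^{1/2}\|\bv^\top\bB\|.
\end{equation}
By Sobolev embedding with $r>1/2$, we may take $w_0$ continuous on $I$ and zero
elsewhere. Finally, the definition of $\bphi$ gives
\begin{equation}\label{eq:white}
\int\bphi\bphi^\top d\bx
=(\bU+\delta\mathbf I_K)^{-1/2}\bU(\bU+\delta\mathbf I_K)^{-1/2}
\preceq\mathbf I_K .
\end{equation}

\medskip\noindent\textbf{Step 1: The projection.}
Let $w_*=\bth_*^\top\bB$ be the orthogonal projection of $w_0$ onto
$\mathcal W_J$ in $L^2(P_Y)$, and put $e=w_0-w_*$. Assumption~\ref{as:dens} and
\eqref{eq:jackson} give $\|e\|\le CJ^{-r}$. The indicator of $I$ belongs to
$\mathcal W_J$, so $\E_Pw_*=\E_Pw_0=1$.

For a unit vector $\mathbf u\in\R^K$, the function $z=\mathbf u^\top\bphi$ has
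$L^2(\R^p)$ norm at most one by \eqref{eq:white}. By \eqref{eq:shift} and
orthogonality, every $g\in\mathcal W_J$ satisfies
\[
\mathbf u^\top(\bmu-\bA\bth_*)=\E_P\{e(Y)z(\bX)\}
=\E_P\{e(Y)(\mathcal Rz-g)(Y)\}
\le\overline c_Y\|e\|\,\|\mathcal Rz-g\|.
\]
Assumption~\ref{as:smooth} and \eqref{eq:jackson} provide a $g$ with
$\|\mathcal Rz-g\|\le CJ^{-\nu}$. Hence
\begin{equation}\label{eq:bias}
|\bmu-\bA\bth_*|\le CJ^{-r-\nu}.
\end{equation}

Next, pick any $y_j\in I_j$. Since the B-splines sum to one, $w_*-w_0(y_j)$ is a
spline on $I$ with $j$th coefficient $\theta_{*j}-w_0(y_j)$. By \eqref{eq:local},
\[
|\theta_{*j}-w_0(y_j)|\le CJ^{1/2}\|e\|+C\sup_{y\in I_j}|w_0(y)-w_0(y_j)|.
\]
As $J\to\infty$, the right side tends to zero uniformly in $j$, because $r>1/2$
and $w_0$ is uniformly continuous on $I$. Since $c_0\le w_0\le C$ on $I$, there
is a $J_0$ such that $0\le\theta_{*j}\le C$ for all $j$ when $J\ge J_0$. For such
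$J$,
\begin{equation}\label{eq:pos}
0\le w_*\le C,\qquad|\bth_*|\le CJ^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: The sample means.}
Put $t=\hatm^\top\bth_*$ and $\bet=t\hmu-\hA\bth_*$. As the training average of
$w_*(Y)$, the variable $t$ satisfies $0\le t\le C$ and $\E(t-1)^2\le C/n$. By
Assumption~\ref{as:dens} and the trace of \eqref{eq:white},
\[
\E_P\{|\bphi(\bX)|^2\,\ind(Y\in I)\}\le c_{XY}(b-a)K .
\]
The functions $|\bB|$, $w_*$ and $w_0$ are bounded by $C$ and vanish outside $I$.
Thus $\bphi(\bX)\bB(Y)^\top$ and $\bphi(\bX)w_*(Y)$ under $P$, and $\bphi(\bX)$
under $Q$, all have mean squared norm at most $CK$. It follows that
$|\bmu|^2\le CK$ and, by the variance formula for a sample mean,
\begin{equation}\label{eq:var}
\E\big\{|\hA-\bA|^2+|(\hA-\bA)\bth_*|^2+|\hmu-\bmu|^2\big\}\le CK/n .
\end{equation}
Since $\bet=t(\hmu-\bmu)+(t-1)\bmu+(\bmu-\bA\bth_*)-(\hA-\bA)\bth_*$, these
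bounds and \eqref{eq:bias} give
\begin{equation}\label{eq:res}
\E|\bet|^2\le C\big(J^{-2r-2\nu}+K/n\big).
\end{equation}

Let $\mathcal E$ be the event that $t\ge1/2$ and
$C_1J^{1/2}|\hA-\bA|\le c_\kappa J^{-\nu}/2$. Markov's inequality gives
$\PP(\mathcal E^c)\le CJ^{2\nu+1}K/n$, the first part of \eqref{eq:finite}. On
$\mathcal E$, Assumption~\ref{as:ident} and \eqref{eq:global} yield
\begin{equation}\label{eq:lower}
|\hA\bv|\ge|\bA\bv|-|\hA-\bA|\,|\bv|
\ge\tfrac12c_\kappa J^{-\nu}\|\bv^\top\bB\|\qquad(\bv\in\R^J).
\end{equation}

\medskip\noindent\textbf{Step 3: The directional derivative.}
Work on $\mathcal E$. The feasible set of \eqref{eq:est} is closed and convex,
and it contains $\bth_*/t$ by \eqref{eq:pos}. By \eqref{eq:global} and
\eqref{eq:lower}, $F$ is strongly convex, so $\hth$ exists and is unique. The
derivative of $F$ at $\hth$ toward $\bth_*/t$ is nonnegative. With
$\bh=t\hth-\bth_*$, this reads
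\[
0\ge\frac t2\,\nabla F(\hth)^\top\bh
=(\hA\bh-\bet)^\top\hA\bh+\rho(\bh+\bth_*)^\top\bh .
\]
Now $|\bth_*|\le CJ^{1/2}$ by \eqref{eq:pos}, and
$|\bh|\le CJ^{\nu+1/2}|\hA\bh|$ by \eqref{eq:global} and \eqref{eq:lower}.
Therefore
\[
|\hA\bh|^2\le|\bet|\,|\hA\bh|+\rho|\bth_*|\,|\bh|
\le\big(|\bet|+C\rho J^{\nu+1}\big)|\hA\bh|,
\]
and \eqref{eq:lower} gives
$\|\bh^\top\bB\|\le C(J^\nu|\bet|+\rho J^{2\nu+1})$. Since
$t(\hw-w_0)=\bh^\top\bB-e+(1-t)w_0$ and $t\ge1/2$,
\[
\|\hw-w_0\|\le C\big(J^\nu|\bet|+\rho J^{2\nu+1}+J^{-r}+|t-1|\big).
\]
Square this inequality, take expectations over $\mathcal E$, and apply
\eqref{eq:res} and $\E(t-1)^2\le C/n$. This proves the second part of
\eqref{eq:finite}, and hence \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor}}

On $\mathcal E$, the weight $\hw$ is a nonzero, nonnegative spline, so
$0<\E_P\hw<\infty$. The proof of \eqref{eq:scale} holds for each such value of
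$\mathcal D_t$. With $\lambda=1$, it bounds the conditional probability of
noncoverage by
\[
\alpha+\alpha\,\E_P(\hw-w_0)+\E_P(w_0-\hw)_+
\le\alpha+\E_P|\hw-w_0|
\le\alpha+\overline c_Y^{1/2}\|\hw-w_0\|.
\]
Integrate over $\mathcal E$, add $\PP(\mathcal E^c)$, and apply \eqref{eq:finite}
with the Cauchy--Schwarz inequality. \qed

\begin{thebibliography}{99}\small

\bibitem[Aubin(1967)]{aubin}
Aubin, J.-P. (1967). Behavior of the error of the approximate solutions of
boundary value problems for linear elliptic operators by Galerkin's and finite
difference methods. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{21}, 599--637.

\bibitem[Azizzadenesheli et~al.(2019)]{aziz}
Azizzadenesheli, K., Liu, A., Yang, F. \& Anandkumar, A. (2019). Regularized
learning for domain adaptation under label shifts. In \emph{Int. Conf. Learning
Representations}.

\bibitem[Barber \& Tibshirani(2025)]{bt}
Barber, R. F. \& Tibshirani, R. J. (2025). Unifying different theories of
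conformal prediction. arXiv:2504.02292.

\bibitem[Blundell et~al.(2007)]{bck}
Blundell, R., Chen, X. \& Kristensen, D. (2007). Semi-nonparametric IV estimation
of shape-invariant Engel curves. \emph{Econometrica} \textbf{75}, 1613--1669.

\bibitem[Chen \& Christensen(2018)]{cc}
Chen, X. \& Christensen, T. M. (2018). Optimal sup-norm rates and uniform
inference on nonlinear functionals of nonparametric IV regression.
\emph{Quant. Econ.} \textbf{9}, 39--84.

\bibitem[Daniel(1973)]{daniel}
Daniel, J. W. (1973). Stability of the solution of definite quadratic programs.
\emph{Math. Program.} \textbf{5}, 41--53.

\bibitem[DeVore \& Lorentz(1993)]{dl}
DeVore, R. A. \& Lorentz, G. G. (1993). \emph{Constructive Approximation}.
Berlin: Springer.

\bibitem[Harrison(2012)]{harrison}
Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals
using importance sampling. \emph{Biometrika} \textbf{99}, 57--69.

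\bibitem[Kim et~al.(2024)]{kim}
Kim, H., Zhang, X., Zhao, J. \& Tian, Q. (2024). ReTaSA: A nonparametric
functional estimation approach for addressing continuous target shift. In
\emph{Int. Conf. Learning Representations}.

\bibitem[Lei \& Cand\`es(2021)]{leicandes}
Lei, L. \& Cand\`es, E. J. (2021). Conformal inference of counterfactuals and
individual treatment effects. \emph{J. R. Statist. Soc. B} \textbf{83}, 911--938.

\bibitem[Lipton et~al.(2018)]{lipton}
Lipton, Z. C., Wang, Y.-X. \& Smola, A. (2018). Detecting and correcting for
label shift with black box predictors. In \emph{Int. Conf. Machine Learning}.

\bibitem[Liu \& Guo(2026)]{liuguo}
Liu, R.-R. \& Guo, Z.-C. (2026). Learning under target shift: Optimal density
ratio estimation and importance-weighted regression. arXiv:2609.15785.

\bibitem[Liu et~al.(2026)]{lwh}
Liu, Z., Wang, Q. \& Han, Y. (2026). Domain adaptation under label shift with
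unobserved target responses: a sieve density ratio weighting approach.
arXiv:2612.24489.

\bibitem[Natterer(1977)]{natterer}
Natterer, F. (1977). Regularisierung schlecht gestellter Probleme durch
Projektionsverfahren. \emph{Numer. Math.} \textbf{28}, 329--341.

\bibitem[Nguyen et~al.(2016)]{nguyen}
Nguyen, T. D., du Plessis, M. C. \& Sugiyama, M. (2016). Continuous target shift
adaptation in supervised learning. In \emph{Asian Conf. Machine Learning}.

\bibitem[Nitsche(1968)]{nitsche}
Nitsche, J. (1968). Ein Kriterium f\"ur die Quasi-Optimalit\"at des Ritzschen
Verfahrens. \emph{Numer. Math.} \textbf{11}, 346--348.

\bibitem[Podkopaev \& Ramdas(2021)]{podk}
Podkopaev, A. \& Ramdas, A. (2021). Distribution-free uncertainty quantification
for classification under label shift. In \emph{Conf. Uncertainty in Artificial
Intelligence}.

\bibitem[Schumaker(2007)]{schumaker}
Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed.
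Cambridge: Cambridge University Press.

\bibitem[Tibshirani et~al.(2019)]{tibs}
Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. \& Ramdas, A. (2019). Conformal
prediction under covariate shift. In \emph{Adv. Neural Inf. Process. Syst.}
\textbf{32}.

\bibitem[Yi et~al.(2025)]{ytw}
Yi, M., Tang, Y. \& Wang, H. J. (2025). Distribution-free prediction sets for
regression under target shift. arXiv:2510.10985.

\bibitem[Zhang et~al.(2013)]{zhang}
Zhang, K., Sch\"olkopf, B., Muandet, K. \& Wang, Z. (2013). Domain adaptation
under target and conditional shift. In \emph{Int. Conf. Machine Learning}.

\end{thebibliography}
\end{document}
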